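# ORDER-OPTIMAL DETOURS IN HIDE-AND-SEEK WITH DIRECTIONAL SENSING

Claude

*Autonomous unpublished manuscript*

ABSTRACT. A treasure lies at one of $m\ge2$ independent uniform points of the unit square. A searcher starts at the center and can visit $s$ evenly spread sensors. Each sensor reports, without error, which side of a randomly oriented line through it contains the treasure. Borri, Bopardikar, Hespanha and Di Benedetto reach the treasure in expected distance $O(\ln m)$ with about $m/\ln^2m$ sensors. We determine, up to constant factors, the least expected *detour*, that is, the distance traveled in excess of the straight line to the treasure. If the treasure is at a uniformly chosen point and $\lambda=\sqrt m/s^2$, it has order

$$s^{-1/2}+\Big(\frac{\lambda}{\ln(e+1/\lambda)}\Big)^{2/5}+\lambda .$$

Thus order $m^{1/4}$ sensors are necessary and sufficient for a bounded expected distance, and the expected detour vanishes exactly when $s/m^{1/4}\to\infty$. If the hider chooses the point after seeing the sensors and their lines, the threshold moves to $m^{1/4}\ln m$.

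## 1. INTRODUCTION

A searcher that must walk to its sensors pays for every measurement in distance. Two questions follow: how many sensors are needed, and how far must the searcher stray from the direct route in order to use them? This paper answers both, up to constant factors, for the planar game introduced in [BBHD11].

**Related Work.** The main result of [BBHD11], Theorem 4.2, concerns $m$ random candidate points in a square and $s=\lceil m/\ln^2m\rceil$ sensors. Its Divide-and-Search heuristic repeatedly cuts the feasible region near its centroid and then tours the remaining candidates. In the unit square, the expected distance is $O(\ln m)$ and the accompanying lower bound is a constant. We know of no later improvement in this model. The recent game in [SBS+26] concerns a different feature, a hider who may relocate.

Constant-factor guarantees are known when measurements can be taken anywhere. In [BDPP18], a half-plane hint is available after every move, and a target at distance $D$ is approached to within unit distance at cost $O(D)$. Bearing-only localization by a mobile robot is studied in [VTI12]. Here the sensors are few and fixed, and we bound the additive excess over the straight line.

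Several ingredients come from earlier work. Cutting and then touring is the plan of [BBHD11]. Rectangular feasible regions are used in [BDPP18], the strip tour goes back to [Few55], and coordinates of inverse range and bearing are standard in tracking [AH83]. Random lines that contribute equally at every scale also produce the logarithm in the route lengths of [AK08]. The logarithmic size of the largest empty disc is known precisely for Poisson lines [CH16]; we prove the weaker statement that our line model requires.

**Contributions.** We assume noise-free sensors that are evenly spread (conditions (A1) and (A2) below) and have independent uniform orientations. Our main result, Theorem 5.4, gives the order of the optimal expected detour against a uniform hider for every $m\ge2$ and $s\ge1$. The mean distance from the center to a uniform point is

$$d_0=\big(\sqrt2+\ln(1+\sqrt2)\big)/6\approx0.3826 ,$$

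and the theorem compares with [BBHD11] as follows.

| Number of sensors | [BBHD11] | Optimal expected distance |
|---|---|---|
| $\lceil m/\ln^2m\rceil$ | $O(\ln m)$ | $d_0+\Theta(\ln m/\sqrt m)$ |
| $m^\theta$, fixed $1/4<\theta<2/3$ | not covered | $d_0+\Theta\big((m^{1/2-2\theta}/\ln m)^{2/5}\big)$ |
| $s\le m^{1/4}$ | not covered | $\Theta(\sqrt m/s^2)$ |

The exponent $2/5$ reflects an asymmetry. Sensors close to a nearly straight route measure the bearing of the treasure much better than its range. The logarithm appears because every distance scale of the final approach offers a comparable chance to measure the range.

We also treat a hider who sees the whole geometry. With $\mu=\sqrt m\,\ln^2s/s^2$, the expected value of the matrix game of [BBHD11] has order $1+\mu$ for all $m,s\ge2$. For $2\le s\le m^{9/10}$, the optimal detour against this hider has order $\mu^{1/3}+\mu$.

**Organization.** Section 2 states the model, and Section 3 collects the geometric tools. Section 4 gives the search strategy. Section 5 proves the matching lower bounds and the main theorem. Section 6 treats the informed hider.

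## 2. Problem formulation

Let $\mathcal E=[-1/2,1/2]^2$. For another square, all lengths are multiplied by its side. The candidates $x_1,\dots,x_m$ are independent and uniform in $\mathcal E$. The $s$ sensors have deterministic positions in $\mathcal E$ such that, for a fixed $\kappa\ge1$:

- **(A1)** every point of $\mathcal E$ is within $\kappa/\sqrt s$ of a sensor;
- **(A2)** for every $r>0$, at most $\kappa(1+sr^2)$ sensors are within distance $r$ of the origin.

Rectangular grids whose cells have bounded aspect ratio satisfy both conditions. Our upper bounds use only (A1), which is the placement property in [BBHD11, Lemma 3.1]. Our lower bounds use only (A2).

A line passes through each sensor. The directions of these lines are uniform, mutually independent, and independent of the candidates. The searcher knows the *geometry*: the candidates, the sensors and their lines. It starts at the origin, and on visiting a sensor it learns which side of that sensor's line contains the treasure. It may randomize.

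Let $D_i$ be the distance traveled until the treasure is reached when it lies at $x_i$, and let $\Delta_i=D_i-|x_i|\ge0$ be the detour. Define

$$\Delta_{\rm unif}=\inf\ \mathbb E\Big[\frac1m\sum_{i}\Delta_i\Big],\qquad \Delta_{\rm adv}=\mathbb E\Big[\inf\ \max_i\ \mathbb E[\Delta_i\mid\text{geometry}]\Big],$$

where the infima are over search strategies. Against a uniform hider, the least expected distance is $d_0+\Delta_{\rm unif}$.

We treat both hiders because both occur in [BBHD11, Theorem 4.2]. The proof of its upper bound takes the other candidates to be independent of the treasure, whereas its lower bound $1/2$ lets the hider choose a distant point.

Our strategies use auxiliary waypoints. Skipping them only shortens the route, so the results also hold for a searcher that moves only between sensors and candidates.

Throughout,

$$\lambda=\sqrt m/s^2,\qquad \mu=\lambda\ln^2s,\qquad \gamma=(3/4)^{1/5}.$$

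Note that $1/(1-\gamma)<18$. The positive constants $c,C$ depend only on $\kappa$ and may change from line to line, and $X\asymp Y$ means $cY\le X\le CY$. The area of a set $W$ is written $|W|$.

## 3. Preliminaries

### 3.1. Geometric Preliminaries.

**Lemma 3.1** (Two classes of sensors). *For large $s$, the sensors can be colored red and blue, using their positions only, with the following property. Every convex set $W\subset\mathcal E$ that contains a disc of radius $C/\sqrt s$ contains at least $cs|W|$ sensors of each color.*

*Proof of Lemma 3.1.* Tile $\mathcal E$ by equal squares of side between $5\kappa/\sqrt s$ and $10\kappa/\sqrt s$. By (A1), each tile has two sensors in its interior; give them different colors. Suppose that $W$ contains a disc centered at $z$ whose radius is twice the diameter of a tile. By convexity, every tile meeting $(W+z)/2$ lies in $W$. These tiles cover area at least $|W|/4$. $\square$

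**Lemma 3.2** (Strip tour, cf. [Few55]). *Any $n\ge1$ points in a convex set of area $A$ and diameter $d$ can be visited, from any starting point in the set, along a path of length at most $C(d+\sqrt{An})$.*

*Proof of Lemma 3.2.* The set lies in a $d\times b$ rectangle with $b\le d$ and $bd\le2A$. Divide it lengthwise into $k=\lceil\sqrt{nb/d}\rceil$ strips. Traversing the strips, with a side trip to each point, costs at most $C(kd+nb/k)$. $\square$

A *frame* is an orthonormal coordinate system $(z_1,z_2)$ whose origin $o$ satisfies $|o|\le1/4$. On the half-plane $z_1>0$ we use the coordinates

$$u=1/z_1,\qquad v=z_2/z_1 .$$

The area element is $u^{-3}\,du\,dv$. The line $z_2=\sigma z_1+b$ becomes the line $v=\sigma+bu$. Points of $\mathcal E$ in this half-plane have $u>1$.

If $x=(u_x,v_x)\in\mathcal E$, then

$$(3.1)\qquad u>u_x\ \text{ and }\ |v-v_x|\le(u-u_x)/4\quad\Longrightarrow\quad(u,v)\in\mathcal E .$$

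Indeed, in the frame this point is the convex combination, with weights $u_x/u$ and $1-u_x/u$, of $x$ and the point $z=\big(0,(v-v_x)/(u-u_x)\big)$. The latter is within $1/4$ of $o$ and so lies in $\mathcal E$.

Define the *energy* of a straight move from $(u,v)$ to $(u',v')$, where $u>u'>0$, to be

$$\frac{(v'-v)^2}{2(u-u')}.$$

**Lemma 3.3** (Energy bounds the detour). *Suppose that a polygonal path goes straight from $o$ to a point with $u>0$, and then proceeds to a point $y$ by moves that decrease $u>0$. Its length is at most $|y-o|$ plus the total energy of these moves.*

*Proof of Lemma 3.3.* In the frame, consider a move from $q=(r,rv)$ to $q'=(r',r'v')$ with $r<r'$. Let $\sigma$ be its slope, and put $f(v)=\sqrt{1+v^2}$. Then

$$|q|+|q'-q|-|q'|=rf(v)+(r'-r)f(\sigma)-r'f(v'),$$

and $r(v-v')+(r'-r)(\sigma-v')=0$. Expand $f$ about $v'$. The linear terms cancel and $f''\le1$, so the expression is at most

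$$\frac{r(v-v')^2+(r'-r)(\sigma-v')^2}{2}=\frac{rr'(v-v')^2}{2(r'-r)}.$$

This is the energy of the move. Sum over the moves. $\square$

### 3.2. Cutting a box.

A *box* with center $(\bar u,\bar v)$ and half-sides $(\ell,w)$ is the set

$$\{|u-\bar u|\le\ell,\ |v-\bar v|\le w\}.$$

It may extend into $u\le0$. Its *axis* is the line $v=\bar v$. It is *feasible* if it contains a point of $\mathcal E$ with $u>0$ and $|v|\le3$.

The searcher will keep a box containing the treasure and move along its axis, which costs no energy. It leaves the axis only to make a cut. A *range cut* replaces the box by one of the two sub-boxes obtained by removing an outer quarter of its $u$-interval. A *bearing cut* does the same with the $v$-interval.

**Lemma 3.4** (One cut). *Fix a color, a feasible box and a slab $a\le u\le a+3\tau$ with $\tau>0$. Put $t=a-\bar u$. Choose $h\ge16wt/\ell$ for a range cut, or $h=wt/(16\ell)$ for a bearing cut. Assume that*

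$$(3.2)\qquad 2\ell\le t,\qquad\tau\le t,\qquad h\le t/80,\qquad ha\le10^7\tau ,$$

*and put $N=s\tau h^2\ell/(a^2t^2)$. There is an event, called availability of the cut, with the following properties.*

(i) *It depends only on the lines of sensors of the chosen color in the interior of the slab.*

(ii) *On this event, the searcher can cross the slab from the old axis to the new axis and make the cut, with energy at most $10h^2/\tau$.*

(iii) *Its complement has probability at most $Ce^{-cN}$. If $sh^2/a^2\ge C$, this probability is at most $e^{-cN}$.*

*Proof of Lemma 3.4.* Feasibility gives $\bar u\ge-\ell$, so $t\le2a$. Also $w\le8h$ and $h\le C$. Consider the window

$$W=[a+\tau,a+2\tau]\times[\bar v+h,\bar v+2h].$$

Let $x$ be a point witnessing feasibility. On $W$ we have $u-u_x\ge t/2$ and $|v-v_x|\le10h\le t/8$. Hence $W\subset\mathcal E$ by (3.1). Moreover, $a\le u\le5a$ and $|v|\le C$ on $W$.

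Measure coordinates from the center of the box. A sensor in $W$ is then at $(T,H)$ with $t\le T\le3t$ and $h\le H\le2h$.

For a bearing cut, call the sensor *suitable* if its line passes through $(0,y)$ for some $|y|\le w/4$. Over the $u$-interval of the box, this line stays within

$$w/4+(2h+w/4)\ell/t\le w/2$$

of the axis. The reading therefore excludes an outer quarter of the $v$-interval. The slopes of suitable lines fill an interval of length $w/(2T)\ge h\ell/t^2$.

For a range cut, call the sensor suitable if its line passes through $(y,0)$ for some $|y|\le\ell/4$. Over the $v$-interval of the box, the first coordinate of this line has absolute value at most

$$\ell/4+4tw/h\le\ell/2 .$$

The reading excludes an outer quarter of the $u$-interval. The slopes $H/(T-y)$ fill an interval of length at least $h\ell/(18t^2)$.

The cut is available if $W$ contains a suitable sensor of the chosen color. This gives (i). The move to the sensor and the move to the new axis change $v$ by at most $2h$ and $4h$, respectively. Each decreases $u$ by at least $\tau$, which gives (ii).

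In both cases a suitable slope $b$ satisfies $|b|\le4h/t$. The Euclidean slope of the line is $\sigma=v-bu$, evaluated at the sensor, and it is bounded by (3.2). Since the direction is uniform, $\sigma$ has density bounded below on bounded intervals. Each sensor in $W$ is thus suitable with probability at least $cah\ell/t^2$.

In the Euclidean plane, $W$ is a trapezoid of area at least $c\tau h/a^3$. Its extent in $z_1$ is at least $c\tau/a^2\ge ch/a$, its thickness in $z_2$ is at least $ch/a$, and its slanted sides have bounded slopes. It therefore contains a disc of radius $ch/a$. If $sh^2/a^2\ge C$, Lemma 3.1 and independence give failure probability at most $e^{-cN}$. Otherwise $N\le sh^2/a^2\le C$, and the bound $Ce^{-cN}$ is trivial. $\square$

**Lemma 3.5** (Double cut). *Fix a color, a feasible box and a slab $a\le u\le(1+g)a$ with $0<g\le1$. Put $\beta=wa/\ell$ and assume that*

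$$\ell\le a/4,\qquad\bar u\le a/2,\qquad\beta\le10^4g,\qquad\beta\le10^{-4}a .$$

*Except with probability $C\exp(-csg\beta^2\ell/a^3)$, the searcher can cross the slab and multiply both half-sides by $3/4$, with energy at most $C\beta^2/(ga)$. Availability depends only on the lines of sensors of the chosen color in the interior of the slab.*

*Proof of Lemma 3.5.* Split the slab into halves, so that $\tau=ga/6$. In the half with larger $u$, make a range cut with $h=16wt/\ell$; this preserves the axis. In the other half, make a bearing cut of the original box. Intersect the two results. In both cuts, $a/2\le t\le7a/4$ and $\beta/32\le h\le28\beta$. Hence (3.2) holds and Lemma 3.4 applies. $\square$

A double cut has four possible outcomes. Since the searcher knows the lines, it can decide without moving whether a cut is available.

## 4. The Cut-and-Advance strategy

Fix a small constant $R_0\le1/24$ and assume that $s$ is sufficiently large. The strategy has a parameter $\epsilon\in[s^{-1/2},R_0]$, which is roughly the detour it spends on measurements. Its stages are specified after the following summary. Write $x$ for the position of the treasure.

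---

**Algorithm 1: Cut-and-Advance**

- Let $R$ be the least *good* scale of the form $2^k\epsilon\le R_0$, $k\ge0$. If there is none, tour all candidates and stop.
- **Orient:** read three red sensors and choose a frame.
- **Advance:** make red double cuts until the range of $x$ is known within a constant factor.
- **Refine:** make blue double cuts while covering a further constant fraction of the distance.
- **Approach:** make blue range cuts close to the treasure.
- Follow the axis to the center of the final box, and tour the candidates in that box.

---

### 4.1. Orient and Advance.

Let $\xi_1,\xi_2,\xi_3$ be fixed unit vectors with sum zero. For each $i$, the searcher reads a red sensor within $R/50$ of $R\xi_i$ whose line has a unit normal within $1/50$ of $\xi_i$. This line has an equation $\langle f_i,z\rangle=R$ with $|f_i-\xi_i|\le1/12$. The readings reveal the set

$$P=\{i:\langle f_i,x\rangle>R\}.$$

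Since $\max_i\langle\xi_i,x\rangle\ge|x|/2$ and $\min_i\langle\xi_i,x\rangle\le-|x|/2$, there are three cases.

- If $P$ is empty, then $|x|\le3R$. Put $\xi=\xi_1$.
- If $P=\{i\}$, then $i$ maximizes $\langle f_i,x\rangle$. Put $\xi=\xi_i$; then $\langle\xi,x\rangle\ge|x|/3$.
- If $P$ omits only $i$, then $i$ minimizes $\langle f_i,x\rangle$. Put $\xi=-\xi_i$; again $\langle\xi,x\rangle\ge|x|/3$.

The searcher moves to $o=-6R\xi$ and uses the frame with origin $o$ and first axis $\xi$. The distance traveled so far is at most $CR$. In every case the frame coordinate $z_1$ of $x$ is at least $\max(3R,|x|/3)$. Thus

$$(4.1)\qquad 1<u_x\le\min\{1/(3R),\,3/|x|\},\qquad|v_x|\le3 .$$

For the Advance stage, put $a_j=32\gamma^{4j}/R$. At step $j$, the searcher is on the axis at $u=a_j$, and its box has half-sides

$$(a_j/32,\ 3\gamma^{3j}).$$

The first box is centered at $(0,0)$ and contains $x$ by (4.1). If $\bar u>a_j/8$, the stage stops. Otherwise the searcher makes a red double cut in the slab $[a_{j+1},a_j]$, and enlarges the result concentrically to the half-sides of step $j+1$.

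A feasible box with $\bar u\le a_j/8$ forces $a_j>1$. For such a box, $g=\gamma^{-4}-1$ and

$$\beta\asymp\gamma^{3j}\le CR^{3/4}a_j,\qquad\beta\le96 .$$

Lemma 3.5 therefore applies if $R_0$ is small. The cut has energy at most $CR\gamma^{2j}$ and is unavailable with probability at most $C\exp(-csR^2\gamma^{-2j})$.

There are six possible frames, so the box at step $j$ belongs to a deterministic list of at most $6\cdot4^j$ boxes. Call $R$ *good* if the three orienting sensors exist and, for every $j$, the double cut is available for every feasible box on this list with $\bar u\le a_j/8$. This is a finite condition on the red lines.

**Lemma 4.1** (Outcome of Advance). *A scale $R\in[s^{-1/2},R_0]$ fails to be good with probability at most $Ce^{-csR^2}$. If $R$ is good, Advance uses energy at most $CR$ and stops at a value $U=a_j$ such that*

$$(4.2)\qquad 3U/32\le u_x\le7U/32 .$$

*With $\alpha=RU/32$, its last box has half-sides $(U/32,3\alpha^{3/4})$, and $\alpha\le\min(1,R/|x|)$.*

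*Proof of Lemma 4.1.* By Lemma 3.1, an orienting sensor is missing with probability at most $Ce^{-csR^2}$. Since $sR^2\ge1$,

$$\sum_{j\ge0}6\cdot4^j\,C\exp(-csR^2\gamma^{-2j})\le C'e^{-c'sR^2}.$$

This proves the first claim. The energies form a geometric series.

A cut moves $\bar u$ by $a_j/128$. Hence the next center satisfies $\bar u\le17a_j/128\le3a_{j+1}/16$. The stage stops because $a_j>1$ whenever it continues. At that time $U/8<\bar u\le3U/16$, which gives (4.2). Finally, $\alpha=\gamma^{4j}\le1$, and $\alpha\le Ru_x/3\le R/|x|$ by (4.1) and (4.2). $\square$

All later boxes contain $x$ and have $\ell\le U/32$ and $w\le3$. They lie in $U/32\le u\le9U/32$ and have $\bar u\le U/4$. In the Euclidean plane they are convex quadrilaterals, whose area $A$ and diameter $d$ satisfy

$$(4.3)\qquad A\le C\ell w/U^3,\qquad d\le C(\ell/U^2+w/U).$$

From now on, we condition on $x$ and on the red lines. The blue cuts are attempted in slabs with disjoint interiors. Lemmas 3.4 and 3.5 therefore apply to each attempt conditionally on all earlier attempts.

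### 4.2. Refine.

Put $M=sR/U=sR^2/(32\alpha)\ge1/32$. Let $J$ be the least nonnegative integer with $M\gamma^{4J}\le1$, so that $M\gamma^{4J}\asymp1$. For $0\le j\le J$, define

$$g_j=\gamma^{\min(j,J-j)},\qquad\ell_j=\gamma^{4j}U/32,\qquad w_j=3\sqrt\alpha\,\gamma^{4j}g_j .$$

Enlarge the current box to half-sides $(\ell_0,w_0)$. Starting at $u=U$, lay out consecutive slabs of widths $g_jU/72$, for $0\le j<J$. They fit in $[U/2,U]$ because $\sum_j g_j<36$.

In slab $j$, attempt a blue double cut and enlarge the result to half-sides $(\ell_{j+1},w_{j+1})$. This is possible because both half-sides decrease by a factor of at least $\gamma^5=3/4$. Stop at the first unavailable cut, or on reaching index $J$. If the index of the last box is $j$, put $Z=\gamma^{-4(J-j)}$.

**Lemma 4.2** (Outcome of Refine). *Refine uses energy at most $CR$, and $\mathbb E[Z^3]\le C$. Its last box has half-sides $(\ell_*,w_*)$ with*

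$$(4.4)\qquad\ell_*\asymp\frac{ZU^2}{sR},\qquad w_*\le\frac{96\sqrt\alpha\,\ell_*}{U}.$$

*Proof of Lemma 4.2.* In slab $j$ we have $g=g_jU/(72a)$ and $\beta=96\sqrt\alpha\,g_ja/U$. Thus $\beta\le10^4g$ and $\beta\le C\sqrt R\,a$, so Lemma 3.5 applies if $R_0$ is small. The energy is at most $C\alpha g_j/U\le CRg_j$, and these terms sum to at most $CR$.

The quantity governing the failure probability is

$$(4.5)\qquad\frac{sg\beta^2\ell_j}{a^3}\asymp\frac{sR}{U}\,g_j^3\gamma^{4j}\ge c\gamma^{-(J-j)} .$$

Consequently,

$$\mathbb E[Z^3]\le1+C\sum_{k\ge1}\gamma^{-12k}\exp(-c\gamma^{-k})\le C.$$

The estimates (4.4) follow from the definitions. $\square$

### 4.3. Approach.

This stage is skipped unless $\alpha\le\alpha_0$ and $Z\le\alpha^{-1/8}$, where $\alpha_0$ is a small constant. Let $u_*$ be the $u$-coordinate of the center after Refine. Put

$$L=\ln(1/\alpha),\qquad n=\lfloor\log_{4/3}L\rfloor,\qquad\tau_k=U\alpha^{1/4}e^{-k}\quad(0\le k\le L/2).$$

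The slabs $[u_*+2\tau_k,\,u_*+5\tau_k]$ are disjoint, and they lie below $u=U/2$ when $\alpha_0$ is small. In order of decreasing $u$, form groups labeled $i=n,n-1,\dots,1$, giving $\lceil L\gamma^i/40\rceil$ slabs to group $i$. There are enough slabs, since $n+17L/40\le L/2$ for large $L$.

In the slabs of group $i$, attempt a blue range cut with

$$h^2=R\gamma^i\tau_k .$$

Make the first available cut and pass to the next group. If a whole group offers no cut, end the stage.

**Lemma 4.3** (Outcome of Approach). *Approach uses energy at most $CR$. Whether or not it is skipped, the final box has half-sides $(\ell_{\rm f},w_*)$ with $\ell_{\rm f}\le\ell_*$. Conditionally on the earlier stages,*

$$\mathbb E[\ell_{\rm f}]\le CZ\ell_*/\ln(e/\alpha).$$

*Proof of Lemma 4.3.* If the stage is skipped, then $Z\ge c\ln(e/\alpha)$ and the claim is immediate. Otherwise $\ell_*\le U\alpha^{7/8}$, whereas $\tau_k\ge U\alpha^{3/4}$. The boxes are nested, so for small $\alpha_0$,

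$$\tfrac32\tau_k\le t\le\tfrac52\tau_k,\qquad2\ell\le t,\qquad a\asymp U .$$

On entering group $i$, the half-side $\ell$ equals $\ell_*\gamma^{5(n-i)}$. Hence

$$\ell\asymp\ell_*\gamma^{-5i}/L,\qquad\ell\ge\ell_*/L .$$

We check the remaining hypotheses of Lemma 3.4. Since $1/L\le\gamma^i\le1$,

$$32\alpha^{3/4}/L\le(hU/\tau_k)^2\le32\alpha^{1/4}.$$

For small $\alpha_0$, the upper bound and $U>1$ give the last two conditions in (3.2). The lower bound gives $h\ge16w_*t/\ell$, because $w_*U/\ell\le96\sqrt\alpha\,L$. Also,

$$sh^2/a^2\ge sR^2\alpha^{-1/4}/(32L)\ge C .$$

Thus each attempt in group $i$ fails with conditional probability at most $e^{-cN}$, where by (4.4)

$$N\asymp sR\gamma^i\ell/U^2\ge c\gamma^{-4i}/L .$$

The whole group fails with probability at most $\exp(-c\gamma^{-3i})$. It follows that

$$\mathbb E[\ell_{\rm f}]\le\frac{C\ell_*}{L}\Big(1+\sum_{i\ge1}\gamma^{-5i}\exp(-c\gamma^{-3i})\Big)\le\frac{C\ell_*}{L}.$$

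Group $i$ makes at most one cut, of energy at most $10R\gamma^i$. $\square$

### 4.4. Total distance.

**Proposition 4.4** (Performance of Algorithm 1). *Assume (A1), with $s$ sufficiently large and $s^{-1/2}\le\epsilon\le R_0$. Against a uniform hider, the expected detour of Algorithm 1 is at most*

$$C\Big(\epsilon+\frac{\lambda}{\epsilon^{3/2}\ln(e/\epsilon)}\Big).$$

*Proof of Proposition 4.4.* By Lemma 4.1, there is no good scale with probability at most $Ce^{-cs}$. This event contributes at most $C\sqrt m\,e^{-cs}\le C\lambda$, which is within the claimed bound. The expectations below are restricted to its complement. Lemma 4.1 and $s\epsilon^2\ge1$ also give

$$\mathbb E[R]\le\epsilon+C\sum_{k\ge1}2^k\epsilon\,e^{-c4^{k-1}}\le C\epsilon .$$

Let $A$ and $d$ be the Euclidean area and diameter of the final box. By Lemmas 3.3 and 4.1–4.3, the searcher reaches its center after distance at most $|x|+CR+d$.

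The box depends only on $x$ and the lines. Conditionally on these, it contains at most $1+mA$ candidates in expectation. By Lemma 3.2, Jensen's inequality and $A\le d^2$, the tour has conditional expected length at most $C(d+\sqrt m\,A)$.

Equations (4.3) and (4.4) give $d\le CZ/(sR)\le CZR$. Hence $\mathbb E[d]\le C\epsilon$.

It remains to bound the area. Put $F(\alpha)=\sqrt\alpha/\ln(e/\alpha)$. By (4.3) and Lemmas 4.2 and 4.3,

$$\mathbb E[A\mid x,\text{red lines}]\le\frac{CF(\alpha)}{s^2R^2}.$$

The function $F$ increases on $(0,1]$. For $\epsilon\le\alpha\le1$, the inequality

$$\ln(e/\epsilon)\le\ln(e/\alpha)\,\big(1+\ln(\alpha/\epsilon)\big)$$

gives $F(\alpha)\le2(\alpha/\epsilon)F(\epsilon)$. Since $\alpha\le R/|x|$, $R\ge\epsilon$ and $|x|\le1$, we obtain in all cases

$$\frac{F(\alpha)}{R^2}\le\frac{2F(\epsilon)}{\epsilon R|x|}\le\frac{2}{|x|\,\epsilon^{3/2}\ln(e/\epsilon)} .$$

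The function $1/|x|$ is integrable over $\mathcal E$, and the proposition follows. $\square$

## 5. Optimality against a uniform hider

For lower bounds we may condition on the searcher's private randomness, and so consider only deterministic strategies. The routes to two candidates agree until one of the candidates is reached or a sensor whose line separates them is visited. In particular, if $D_i\le D_j$ and no sensor on the route to $x_i$ separates $x_i$ from $x_j$, then

$$(5.1)\qquad D_j-D_i\ge|x_i-x_j| .$$

Put $\delta=1/(3\sqrt m)$, and call a candidate *isolated* if no other candidate is within distance $\delta$. Given its position, a candidate is isolated with probability at least $1-\pi/9>0.65$.

**Lemma 5.1** (Too few cells). *For every placement of the sensors, $\Delta_{\rm unif}\ge\lambda/48-1$.*

*Proof of Lemma 5.1.* The lines form at most $2s^2$ cells. If a cell contains $k$ isolated candidates, then by (5.1) their distances $D_i$ sum to at least $\delta k(k-1)/2$. The expected number of isolated candidates is at least $m/2$. By the Cauchy–Schwarz inequality,

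$$\mathbb E\Big[\frac1m\sum_iD_i\Big]\ge\frac{\delta}{2m}\Big(\frac{m^2}{8s^2}-m\Big)=\frac\lambda{48}-\frac1{6\sqrt m}.$$

Subtract $d_0$. $\square$

**Lemma 5.2** (The first move). *Under (A2), $\Delta_{\rm unif}\ge c/\sqrt s$ for $m\ge2$.*

*Proof of Lemma 5.2.* At most $2\kappa$ sensors lie within $r=1/(8\sqrt s)$ of the origin. Fix $i\ne j$. With probability at least $c$, the points $x_i$ and $x_j$ are within $0.01$ of $(0.4,0)$ and $(0,0.4)$, respectively.

The segment $[x_i,x_j]$ then subtends an angle at most $\pi-c$ at each of these sensors. With conditional probability at least $c$, none of their lines meets it. In that case both routes first reach the circle of radius $r$ at the same point $q$. Therefore

$$\Delta_i+\Delta_j\ge2r-\Big\langle q,\frac{x_i}{|x_i|}+\frac{x_j}{|x_j|}\Big\rangle\ge\frac r2 .$$

Average over the pairs $i\ne j$. $\square$

**Lemma 5.3** (Information near a straight route). *Under (A2), there is a constant $C_*\ge1$ such that $\Delta_{\rm unif}\ge c\epsilon$ whenever*

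$$s^{-1/2}\le\epsilon\le1\qquad\text{and}\qquad\lambda\ge C_*\,\epsilon^{5/2}\ln(e/\epsilon).$$

*Proof of Lemma 5.3.* For a small constant $\eta$, put

$$\ell=\frac{\eta}{s\epsilon\ln(e/\epsilon)},\qquad w=\frac{\eta}{2s\sqrt\epsilon}.$$

Then $w\le\ell\le\eta\epsilon$. For $y$ in the annulus $\mathcal A=\{1/5\le|y|\le2/5\}$, define

$$B_y=\{x:\ \big||x|-|y|\big|\le\ell,\ \angle(x,y)\le w\}\subset\mathcal E .$$

This set has area $4\ell w|y|$ and lies within $2\ell$ of $y$. It is contained in the rectangle centered at $y$ with half-sides $2\ell$ in the direction of $y$ and $w$ across it.

Say that a sensor $p$ *exposes* $y$ if its line meets $B_y$ and

$$(5.2)\qquad|p|+|p-y|\le|y|+5\epsilon .$$

We first prove that

$$(5.3)\qquad\int_{\mathcal A}\mathbb P(\text{some sensor exposes }y)\,dy\le C\eta .$$

Fix $p$, and put $r=|p|$ and $t=|y-p|$. Let $\phi$ be the angle from $y$ to $y-p$, and let $\psi$ be the angle from $y-p$ to the sensor's line. If the line meets the rectangle, then

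$$t|\sin\psi|\le w+2\ell|\sin\phi|+2\ell|\sin\psi| .$$

For $t\ge4\ell$, this has probability at most $2(w+2\ell|\sin\phi|)/t$. The points with $t<4\ell$ contribute at most $C\ell^2\le C\ell\epsilon$ to the integral.

Let $\theta\in[-\pi,\pi]$ be the angle from $p$ to $y-p$. The law of sines gives $|\sin\phi|\le5r|\theta|$. Since $(r+t)^2-|y|^2=2rt(1-\cos\theta)$, condition (5.2) implies

$$|\theta|\le\theta_t:=C\min\big\{1,\sqrt{\epsilon/r+\epsilon/t}\big\}.$$

If $r=0$, take $\theta_t=\pi$ and note that $\phi=0$. Integration in polar coordinates about $p$ now gives

$$\int_{\mathcal A}\mathbb P(p\text{ exposes }y)\,dy\le C\ell\epsilon+C\int_0^2(w\theta_t+\ell r\theta_t^2)\,dt .$$

We have $r\theta_t^2\le C\min(1,\epsilon/t)$, so the right side is at most

$$Cw\min\{1,\sqrt{\epsilon/r}\}+C\ell\epsilon\ln(e/\epsilon).$$

By (A2) and $s\epsilon^2\ge1$, summation over dyadic shells gives

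$$\sum_p\min\{1,\sqrt{\epsilon/|p|}\}\le Cs\sqrt\epsilon .$$

This proves (5.3).

Call $x_i$ *fast* if $\Delta_i\le\epsilon$, and *slow* otherwise. Every point $p$ on the route to a fast candidate in $B_y$ satisfies (5.2). The distances $D_i$ of these candidates lie in an interval of length $3\epsilon$. If $y$ is not exposed, (5.1) shows that at most $1+3\epsilon/\delta$ of them are isolated.

Exposure is independent of the candidates. Hence the expected number of slow candidates in $B_y$ is at least

$$m|B_y|\,\big(0.65-\mathbb P(y\text{ is exposed})\big)-(1+9\epsilon\sqrt m).$$

The hypotheses give

$$m\ell w\ge\tfrac12\eta^2C_*\,\epsilon\sqrt m,\qquad\epsilon\sqrt m=\epsilon\lambda s^2\ge\epsilon^{7/2}s^2\ge1 .$$

Choose $\eta$ small and then $C_*$ large. By (5.3), the integral over $\mathcal A$ of the expected number of slow candidates in $B_y$ is at least $cm\ell w$. Each candidate belongs to $B_y$ for a set of $y$ of area at most $4\ell w$. The expected number of slow candidates is therefore at least $cm$. $\square$

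The upper and lower bounds combine to give our main result.

**Theorem 5.4** (Optimal detour). *Under (A1) and (A2), for all $m\ge2$ and $s\ge1$,*

$$\Delta_{\rm unif}\asymp s^{-1/2}+\Big(\frac{\lambda}{\ln(e+1/\lambda)}\Big)^{2/5}+\lambda,\qquad\lambda=\frac{\sqrt m}{s^2}.$$

*The upper bound is attained by a deterministic strategy and needs only (A1).*

*Proof of Theorem 5.4.* Denote the middle term by $\epsilon_*$. When $\lambda$ is bounded above by a constant,

$$(5.4)\qquad\epsilon_*^{5/2}\ln(e+1/\epsilon_*)\asymp\lambda .$$

For the upper bound, if $s$ is bounded, tour all candidates at cost $C\sqrt m\le C\lambda$. Otherwise apply Proposition 4.4 with

$$\epsilon=\min\{R_0,\max(s^{-1/2},\epsilon_*)\}.$$

If $\epsilon_*\le R_0$, then (5.4) and the monotonicity of $\epsilon^{5/2}\ln(e/\epsilon)$ on $(0,1]$ bound the detour by $C\epsilon$. If $\epsilon_*>R_0$, then $\lambda\ge c$ and the detour is at most $C\lambda$.

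For the lower bound, Lemma 5.2 supplies the first term. If $\lambda\ge96$, Lemma 5.1 supplies the other two, since $\epsilon_*\le\lambda$. If $\lambda<96$, then $\lambda\le C\epsilon_*$. Take $\epsilon=c_1\epsilon_*$ with $c_1$ so small that, by (5.4), $\epsilon\le1$ and $C_*\epsilon^{5/2}\ln(e/\epsilon)\le\lambda$. Apply Lemma 5.3 if $\epsilon\ge s^{-1/2}$, and Lemma 5.2 otherwise. $\square$

*Remark* 5.5 (Number of sensors). As $m\to\infty$, the optimal expected distance stays bounded if and only if $s=\Omega(m^{1/4})$. It tends to $d_0$ if and only if $s/m^{1/4}\to\infty$. By Lemma 5.1, no other placement achieves a bounded expected distance with $o(m^{1/4})$ sensors.

## 6. The game against an informed hider

A hider who sees the lines can use an unusually large cell. The following lemma provides one.

**Lemma 6.1** (An empty disc). *Let $n\ge2$, and consider at most $n$ lines through fixed points, with independent uniform directions. With probability at least $1/2$, a given disc of radius $\rho$ contains a disc of radius $\rho\ln n/(64n)$ that meets none of them.*

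*Proof of Lemma 6.1.* Scale so that $\rho=2$, and put $r=\ln n/(32n)$. Let $V$ be the area of the set of points in the concentric unit disc that are farther than $r$ from every line. It suffices to show that $\mathbb P(V=0)\le1/2$.

Let $q_i(y)$ be the probability that line $i$ passes within $r$ of $y$. A strip of width $2r$ covers area at most $4r$ of the unit disc, so $\int q_i\le4r$. Also $q_i(y)\le1/2$ when $y$ is at least $2r$ from the fixed point of that line.

On a set of area at least $\pi-4\pi nr^2-1\ge1$, we therefore have both $\sum_iq_i\le4nr$ and $\max_iq_i\le1/2$. On this set, $\prod_i(1-q_i)\ge e^{-8nr}=n^{-1/4}$. Thus $\mathbb E[V]\ge n^{-1/4}$.

Changing one line changes $V$ by at most $4r$. The Efron–Stein inequality [Ste86] bounds the variance of a function of independent variables by half the sum of the mean squared changes caused by resampling each variable. Hence $\operatorname{Var}V\le8nr^2$. By Chebyshev's inequality,

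$$\mathbb P(V=0)\le\frac{\ln^2n}{128\sqrt n}<\frac12 .\qquad\square$$

**Theorem 6.2** (Informed hider). *Let $m,s\ge2$ and $\mu=\sqrt m\,\ln^2s/s^2$.*

(i) *Under (A1), some deterministic strategy satisfies*

$$\mathbb E\big[\max_i\Delta_i\big]\le C\big(\mu+\mu^{1/3}+s^{-1/2}\ln s\big).$$

(ii) *Under (A1) and (A2), if $s\le m^{9/10}$, then $\Delta_{\rm adv}\asymp\mu+\mu^{1/3}$.*

*Proof of Theorem 6.2.* (i) If $s$ is bounded, tour all candidates. Otherwise fix

$$R=\min\{R_0,\max(\mu^{1/3},s^{-1/2}\ln s)\},$$

so that $sR^2\ge\ln^2s$. Run Orient and Advance at this scale. Run Refine with $M$ replaced by $sR/(C_1U\ln s)$, where $C_1$ is a large constant. This number is still at least $1/32$ for large $s$. Omit Approach.

The energy bounds are unchanged. The quantity in (4.5) is now at least $cC_1\ln s$, with $c$ independent of $C_1$. Each of Advance and Refine has $O(\ln s)$ steps, uniformly in $C_1\ge1$, and each step has four outcomes. All boxes that can occur, for any treasure position, therefore belong to a deterministic list of at most $s^C$ boxes.

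Choose $C_1$ large. Lemmas 3.5 and 4.1, the binomial Chernoff bound and a union bound show that, with probability at least $1-Cs^{-3}$:

- $R$ is good;
- every double cut that Refine can request is available;
- every possible final box, of area $A$, contains at most $C(mA+\ln s)$ candidates.

If this event fails, tour all candidates. This contributes at most $C\sqrt m\,s^{-3}\le C\mu$.

On the event, the final box has $\ell\le CU^2\ln s/(sR)$ and $w\le C\ell/U$. Its diameter is $d\le C\ln s/(sR)$ by (4.3). Lemmas 3.2 and 3.3 give, for every $i$,

$$\Delta_i\le C\big(R+\sqrt m\,d^2+d\sqrt{\ln s}\big)\le C\big(R+\mu/R^2\big).$$

The choice of $R$ proves (i).

(ii) For $s\le m^{9/10}$ we have $s^{-1/2}\ln s\le C\mu^{1/3}$, so the upper bound follows from (i).

For the lower bound, let $1/(2\sqrt s)\le\rho\le1/2$. By (A2), at most $n=\lceil8\kappa s\rho^2\rceil$ sensors lie within $2\rho$ of the origin. By Lemma 6.1, with probability at least $1/2$ their lines miss a disc $H\subset\{|x|\le\rho\}$ with

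$$|H|\ge\frac{c\ln^2n}{s^2\rho^2}.$$

Choose $H$ using the lines only, and suppose that $m|H|$ exceeds a large constant. Then $H$ contains at least $cm|H|$ squares of area $1/m$ at mutual distance at least $m^{-1/2}$. Each square is empty of candidates with probability at most $1/e$. By Markov's inequality, with probability at least $1/2$ at least a quarter of them are occupied.

The hider selects one candidate from each occupied square and hides uniformly among these $k\ge cm|H|$ points. A route shorter than $2\rho$ visits no sensor that separates two of them. By (5.1), at least half of them satisfy

$$(6.1)\qquad D_i\ge\min\{2\rho,\ c\sqrt m\,|H|\}.$$

When $\rho=1/2$, all sensors have been accounted for, and the term $2\rho$ can be omitted.

If $\mu$ exceeds a sufficiently large constant, take $\rho=1/2$. Then $\sqrt m\,|H|\ge c\mu$, so $m|H|$ is large. Since $|x_i|\le1/2$ on $H$, we obtain $\Delta_{\rm adv}\ge c\mu$, which suffices in this case.

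Otherwise take $\rho=c_2\mu^{1/3}\le1/2$ for a small constant $c_2$. Since $m/s\ge s^{1/9}$,

$$s\rho^2=c_2^2\,(m/s)^{1/3}\ln^{4/3}s\ge s^{1/30}$$

for all sufficiently large $s$. Thus $\ln n\ge(\ln s)/30$, and

$$\sqrt m\,|H|\ge c\mu/\rho^2=c\rho/c_2^3,$$

with $c$ independent of $c_2$. Also $\rho\sqrt m\ge1$. For small $c_2$, the number $m|H|$ is therefore large enough, and the minimum in (6.1) equals $2\rho$. The corresponding detours are at least $\rho$, so $\Delta_{\rm adv}\ge c\mu^{1/3}$.

In the remaining case, both $s$ and $\mu$ are bounded. Then $\Delta_{\rm adv}\ge\Delta_{\rm unif}\ge c$ by Lemma 5.2. $\square$

Let $\mathcal V=\inf\max_i\mathbb E[D_i\mid\text{geometry}]$. Up to the sign convention, this is the value of the matrix game in [BBHD11, Section 5].

**Corollary 6.3** (Value of the game). *Under (A1) and (A2), $\mathbb E[\mathcal V]\asymp1+\mu$ for all $m,s\ge2$. As $m\to\infty$, this expectation stays bounded if and only if $s=\Omega(m^{1/4}\ln m)$. It tends to $1/\sqrt2$ if $s/(m^{1/4}\ln m)\to\infty$.*

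*Proof of Corollary 6.3.* We have

$$\max\big\{\mathbb E[\max_i|x_i|],\ \Delta_{\rm adv}\big\}\le\mathbb E[\mathcal V]\le1/\sqrt2+\Delta_{\rm adv}.$$

Apply Theorem 6.2, noting that $\mu\le C$ when $s>m^{9/10}$ and that $\mathbb E[\max_i|x_i|]\to1/\sqrt2$. $\square$

## 7. Conclusions and Future Directions

For evenly spread, noise-free sensors with random orientations, we determined the order of the optimal detour against a uniform hider for every number of sensors. The resulting sensor threshold is $m^{1/4}$, and it rises to $m^{1/4}\ln m$ when the hider sees the geometry.

Several questions remain. Our constants are large and have not been optimized. For the informed hider, the detour bounds are shown to match only for $s\le m^{9/10}$. Lemma 5.3 uses the assumption that sensors are not concentrated near the starting point, so an uneven placement might reduce the detour, although it cannot lower the $m^{1/4}$ threshold. Noisy readings would require a further argument.
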